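\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\parab}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\anc}{\operatorname{anc}}
\let\hat\widehat

\title{Temporal Motif Sampling without Heavy Links:\\ Optimal Exponents for Cores, Cycles, and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal network is often summarized in one pass by a small sample of its links, from which temporally weighted motif counts are estimated. We study how large the summary must be. Suppose that the network has $m$ distinct links, and that no link carries more than a fraction $\eta$ of the weighted count of a fixed connected motif $H$. We define a graph invariant $\kappa(H)$ and prove that a reservoir of $m\,\eta^{1/\kappa(H)}\operatorname{poly}(\log(1/\eta),1/\varepsilon)$ links gives relative error $\varepsilon$. Degrees, multiplicities, arrival order, and the exponential decay rate are arbitrary, and one sampling rule serves all motifs of bounded size. We then prove that every one-pass algorithm with relative error $1/4$ needs $\Omega(m\,\eta^{1/\kappa(H)})$ bits when $H$ is a cycle, a tree, or a core. Cores include all cliques and all motifs whose nodes have distinct types. The lower bound assumes that $\eta$ is small and that $m$ exceeds a fixed power of $1/\eta$. For cliques, cycles, and trees, a constant multiple of $1/\eta$ is enough. The exponent was previously known for triangles, while tight bounds for general motifs were limited to linear sketches of bounded-degree graphs.
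\end{abstract}

\section{Introduction}

Communication and contact data arrive as timestamped interactions, and the same pair of entities may interact many times~\cite{holme}. Ahmed, Duffield, and Rossi~\cite{adr} represent such a stream by link strengths that grow with each interaction and decay in between. They weight each occurrence of a motif by the product of its link strengths, and estimate the total weight from a fixed-size reservoir. Their analysis concerns unbiasedness and variance estimation, and their experiments report small errors when a tenth of the links are kept. It remains to determine what fraction of the links a given motif requires, and whether a different kind of summary could do much better.

Some assumption on the network is necessary. If all triangles may share one link, counting them in one pass takes memory linear in the number $m$ of links~\cite{bov}. A standard remedy is to bound the share $\eta$ of the count that a single link carries. This parameter suits decayed strengths, because rescaling all of them leaves it unchanged. It also permits \emph{hubs}, that is, nodes that take part in most occurrences of the motif.

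For unweighted triangles the answer is $m\sqrt\eta$, up to logarithmic factors~\cite{pt,kp}. For general motifs, Kallaugher, Kapralov, and Price~\cite{kkp} found the optimal size of a linear sketch when degrees are bounded, which excludes hubs. Kallaugher and Price~\cite{kp} gave an upper bound that allows one hub per occurrence, but it is no better than $m$ when all occurrences share two nodes. This already happens for $4$-cycles in $K_{2,N}$, where $\eta=2/N$.

In this paper, we allow any configuration of hubs. We show that the worst configuration is an independent set of hubs attached to one connected part of the motif, and that its cost is the value of a small linear program.

\smallskip\noindent\textbf{Summary of Contributions}:
\begin{itemize}
\item We introduce the \emph{sampling exponent} $\kappa(H)$. It equals $k-1$ for the $k$-clique, $\lceil k/2\rceil$ for the $k$-cycle, and the matching number for a tree. It need not be an integer.
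\item We give a fixed-size reservoir for which a sampling fraction of $\eta^{1/\kappa(H)}\operatorname{poly}(\log(1/\eta),1/\varepsilon)$ suffices for every fixed connected motif, provided that no link has share above $\eta$ (Theorem~\ref{thm:upper}). The estimator is not told where the hubs are.
\item We prove that no one-pass algorithm has a better exponent if $H$ is a core or if $\kappa(H)$ equals the matching number (Theorem~\ref{thm:lower}). This holds for small $\eta$ and $m\ge\operatorname{poly}(1/\eta)$, and covers every connected shape once its nodes have distinct types. In these cases, adapting the sample to the stream yields no polynomial gain in the worst case.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Notation. Logarithms are in base $2$.}
\begin{tabular}{rl}
\toprule
$n,\ m,\ M$ & number of nodes, bound on the number of distinct links, reservoir size\\
$C_e$ & strength of link $e$ at the query time\\
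$H,\ k$ & motif and its number of vertices, called roles\\
$c,\ w(c),\ T$ & an occurrence, its weight, and the total weight\\
$\eta$ & bound on the share of $T$ carried by one link\\
$c_S,\ x(S)$ & restriction of $c$ to a set $S$ of roles, and $\sum_{v\in S}x_v$\\
$(x-a)_+$ & the vector with entries $\max\{x_v-a,0\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Online Sampling Framework}

\subsection{Notation \& Problem Definition}

\parab{Interactions and link strengths.}
The input is a stream of interactions $(i,j,\tau)$ between distinct nodes of $\{1,\dots,n\}$, in order of time. Following~\cite{adr}, the strength of the link $e=\{i,j\}$ at the query time $t$ is
\[
C_e=\sum_{\text{interactions on $e$ at times }\tau\le t}\mathrm e^{-(t-\tau)/\delta}.
\]
The choice $\delta=\infty$ gives plain multiplicities. Each node has a fixed type, which is visible in its interactions. An untyped network has a single type. The stream and the query time do not depend on the algorithm's random choices.

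\parab{Temporally weighted motifs.}
A \emph{motif} is a connected simple graph $H$ with at least two edges. Its vertices $1,\dots,k$ are called \emph{roles}, and each has a type. An \emph{occurrence} is an injective, type-preserving map $c$ from roles to nodes with positive weight
\[
w(c)=\prod_{uv\in E(H)}C_{\{c_u,c_v\}}.
\]
We estimate $T=\sum_c w(c)$. Dividing $T$ by the number of type-preserving automorphisms of $H$ gives the temporally weighted count of~\cite{adr}, taken over subgraphs that need not be induced.

\begin{Definition}[\textsc{Light Network}]
The network is \emph{$\eta$-light} for $H$ if $T>0$ and, for every link, the occurrences that use it have total weight at most $\eta T$.
\end{Definition}

Lightness is required only at the query time. It forces $m\ge1/\eta$. In an unweighted graph, it says that $\Delta_E\le\eta\cdot\#H$, where $\Delta_E$ is the largest number of copies through an edge.

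\subsection{The Sampling Exponent of a Motif}

For a set $K$ of roles, let $\partial K$ be the set of roles outside $K$ that have a neighbor in $K$.

\begin{Definition}[\textsc{Sampling Exponent}]\label{def:kappa}
A nonempty set $K$ of roles is \emph{admissible} if $H[K]$ is connected and $\partial K$ is an independent set. Let
\[
\nu(K)=\max\Big\{\sum_{e\cap K\ne\emptyset}z_e\ :\ z\ge0,\ \ \sum_{e\ni v}z_e\le1\ \text{ for all }v\in K\Big\},
\]
where $e$ ranges over the edges of $H$ that meet $K$. The sampling exponent $\kappa(H)$ is the maximum of $\nu(K)$ over admissible $K$.
\end{Definition}

Thus $\nu(K)$ is a fractional matching number in which the roles of $\partial K$ have unlimited capacity. Taking $K$ to be all roles gives the fractional matching number of $H$, which is the exponent in~\cite{kkp}. In particular, $\kappa(H)\ge1$.

One should picture the roles of $\partial K$ as played by fixed hubs. Two such hubs cannot be adjacent in $H$, since their link would carry the whole count. Parts of the motif that the hubs separate combine freely and can be sampled separately, which explains why $K$ is connected.

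\section{Proposed Algorithm}\label{sec:alg}

\parab{Setup and Key Intuition.}
Give each node a random level, and suppose that role $v$ accepts only nodes of level at least $x_v$. If $x_u+x_v\ge\ell$ on every edge of $H$, this uses about a $2^{-\ell}$ fraction of the links. Ranking links by the sum of their endpoint levels supports all such vectors $x$ at once.

A suitable $x$ differs from one occurrence to another, since a role played by a hub needs a small $x_v$. Moreover, the sample shows how well $x$ suits an occurrence only when that occurrence is nearly accepted by $x$. We cannot compare all candidates, and using every suitable one would count occurrences repeatedly. Our estimator resolves this by convexity. It scores $x$ by an estimate of a convex function with a sharp minimum, so that comparing nearby candidates singles out one of them.

\parab{Levels and rank variables.}
Take two independent, $2k$-wise independent hash functions from nodes to uniform strings of $\lceil2\log n\rceil$ bits. The \emph{main level} $\lambda(i)$ and the \emph{pilot level} $\lambda'(i)$ are the numbers of leading zeros. Put
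\[
\rank(\{i,j\})=\max\{\lambda(i),\lambda'(i)\}+\max\{\lambda(j),\lambda'(j)\},
\]
and break ties by a fixed order on pairs. Algorithm~\ref{alg} keeps the $M$ links of highest rank. Ranks never change, so each stored link has been stored since its first interaction, and its strength is exact.

\begin{algorithm}[t]
\caption{Level-Sum Reservoir}\label{alg}
\begin{algorithmic}[1]
\State $\mathcal R=\emptyset$
\For{each interaction $(i,j,t)$, with $e=\{i,j\}$}
  \If{$e\in\mathcal R$}
    \State $C(e)=C(e)\,\mathrm e^{-(t-\tau(e))/\delta}+1$;\quad $\tau(e)=t$
  \Else
    \State add $e$ to $\mathcal R$, with its node types, $C(e)=1$ and $\tau(e)=t$
    \If{$|\mathcal R|>M$} remove the link of lowest rank \EndIf
  \EndIf
\EndFor
\State \textbf{Query:} decay the stored strengths to the query time, give all other links strength $0$, and return \eqref{eq:est}
\end{algorithmic}
\end{algorithm}

\parab{Parameters of a query.}
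A query specifies $H$ and $\eta,\varepsilon\in(0,1/2]$. With a sufficiently large constant $a_k$, set
\begin{gather*}
\ell=\Big\lfloor\frac{\log(1/\eta)}{\kappa(H)}\Big\rfloor,\qquad
b=\Big\lceil a_k\log\frac{\log(2/\eta)}{\varepsilon}\Big\rceil,\qquad \gamma=k!+1,\\
\rho=k!\,\gamma^k(2b+k+4),\qquad \sigma=(k+3)b+k\rho.
\end{gather*}
Let $U=\{x\in[0,\ell]^k: x_u+x_v\ge\ell\text{ for all }uv\in E(H)\}$. Its integer points are called \emph{schemes}, and form a set $X$. For $x\in\{0,\dots,\ell\}^k$, the inverse probability weight
\[
\xi_\lambda(c,x)=\prod_v2^{x_v}\,\one[\lambda(c_v)\ge x_v]
\]
has mean $1$. Define $\xi_{\lambda'}$ in the same way.

\parab{Separating the roles.}
Let $k'$ be the least power of two with $k'\ge k$. Fix a $k$-wise independent family of $n^{O(k)}$ colorings $\chi$ of the nodes by $1,\dots,k'$. An occurrence is \emph{compatible} with $\chi$ if $\chi(c_v)=v$ for all $v$. If $T^\chi$ is the total weight of the compatible occurrences, then $T=(k')^k\operatorname{avg}_\chi T^\chi$ exactly. We estimate each $T^\chi$ from the same reservoir. In the next paragraph, all occurrences are compatible with $\chi$.

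\parab{Estimation of motif counts.}
For $x\in X$ and a set $S$ of roles, let $x^S$ be $(x-2b)_+$ with the entries in $S$ replaced by zero. Define
\begin{align*}
\hat w(c,x,S)&=\sum_{c':\,c'_S=c_S}w(c')\,\xi_{\lambda'}(c',x^S),\\
\hat f_c(x)&=\max_{S}\big\{x(S)+\log\hat w(c,x,S)\big\},\qquad
\hat F_c(x)=\gamma^k\hat f_c(x)+\sum_{v=1}^k\gamma^{k-v}x_v.
\end{align*}
Here $\hat f_c(x)$ measures the variance that $c$ would contribute under $x$, and the linear term makes the minimum sharp. Order the schemes by $\hat F_c$, breaking ties lexicographically. We say that $x$ is \emph{selected for $c$} if it is the first among the schemes $x'$ with $\|x'-x\|_\infty\le2\rho$. The estimate is
\begin{equation}\label{eq:est}
\hat T=(k')^k\operatorname{avg}_\chi\hat T^\chi,\qquad
\hat T^\chi=\sum_c\ \sum_{x\text{ selected for }c}w(c)\,\xi_\lambda\big(c,(x-\sigma)_+\big).
\end{equation}

\parab{Computational efficiency and complexity.}
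The reservoir takes $O(M+k)$ words, with one word per strength. For fixed $k$, an update takes $O(\log M)$ operations. A query is a fixed number of nested loops, so it takes time polynomial in $n$ and a constant number of additional words.

\section{Accuracy and Optimality}

We now state the guarantees. Their proofs are in Appendix~\ref{app}.

\begin{theorem}[\textbf{Accuracy for Every Motif}]\label{thm:upper}
For each $k$ there is a constant $A_k$ with the following property. Let $H$ be a motif with $k$ roles, and let $\eta,\varepsilon\in(0,1/2]$. Suppose that at the query time at most $m$ distinct links have appeared and the network is $\eta$-light for $H$. If
\[
M\ \ge\ m\,\eta^{1/\kappa(H)}\Big(\frac{\log(2/\eta)}{\varepsilon}\Big)^{A_k},
\]
then Algorithm~\ref{alg} returns $\hat T$ with $\Pr(|\hat T-T|>\varepsilon T)\le\varepsilon$.
\end{theorem}

The sampling fraction does not depend on $n$, the degrees, the number of interactions, or $\delta$.

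\parab{Existence of a suitable scheme.}
The invariant $\kappa$ enters through the next result. Fix $\chi$ with $T^\chi>0$, and let $\mu(c)=w(c)/T^\chi$ on the compatible occurrences. Write $\mu(c_S)$ for the marginal probability of $c_S$. For an ordering $\pi$ of the roles, put
\[
h_c(S)=-\log\mu(c_S),\qquad
g^\pi_v(c)=-\log\mu\big(c_v\mid c_u:\ u\text{ precedes }v\text{ in }\pi\big).
\]

\begin{theorem}[\textbf{Light Links Yield a Cover}]\label{thm:cover}
Let $c$ be a compatible occurrence with $h_c(\{u,v\})\ge L$ for every edge $uv$ of $H$. Then some convex combination $y$ of the vectors $g^\pi(c)$ satisfies $y_u+y_v\ge L/\kappa(H)$ for every edge $uv$ of $H$.
\end{theorem}

\parab{Optimality among all one-pass algorithms.}
A motif is a \emph{core} if every type-preserving homomorphism from it to itself is an automorphism~\cite{hn}. Cliques and odd cycles are cores, and so is every motif whose roles have distinct types.

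\begin{theorem}[\textbf{Matching Lower Bound}]\label{thm:lower}
Suppose that $H$ is a core, or that $\kappa(H)$ equals the matching number of $H$. There are constants $a,A,\eta_0>0$, depending only on $H$, such that the following holds for $\eta\le\eta_0$ and $m\ge\eta^{-A}$. Consider a randomized one-pass algorithm that, on every $\eta$-light input with at most $m$ links, has relative error at most $1/4$ with probability at least $2/3$. It must use at least
\[
a\,m\,\eta^{1/\kappa(H)}
\]
bits of memory. If $\kappa(H)$ is attained in Definition~\ref{def:kappa} by an integral $z$, then $m\ge A/\eta$ suffices. The bound holds for every $\delta$, on inputs with $O(m)$ nodes in which no link repeats.
\end{theorem}

When $z$ is fractional, it puts weight $1/2$ on some odd cycles. Disjoint cycles are a poor obstacle in an insertion-only stream, because an adaptive sampler can follow a cycle once it has stored one link. We therefore hide the relevant cycles in a large sparse pseudorandom graph, and reveal them only at the end. This is the reason for the condition $m\ge\eta^{-A}$.

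\section{Comparison to Published Baselines}

\parab{Exponents of common motifs.}
In a $k$-clique, $|\partial K|\le1$, and one hub gives $\kappa=k-1$. In a tree, each role of $\partial K$ has exactly one neighbor in $K$. Every feasible $z$ is then a fractional matching of a bipartite graph, so $\kappa$ is the matching number. In a $k$-cycle, the full set has value $k/2$, and a proper admissible set is a path with $\nu(K)=\lfloor|K|/2\rfloor+1$. Hence $\kappa=\lceil k/2\rceil$. Theorem~\ref{thm:lower} therefore applies to all cliques, trees, and cycles, with an integral $z$.

For a fractional example, join each vertex of a triangle to the center of its own two-edge path. A set $K$ that contains the triangle has $\nu(K)\le9/2$, with equality for the full set. Every other admissible set has $\nu(K)\le4$. Thus $\kappa=9/2$.

\parab{Independent link priorities.}
If no link repeats, Online-TNS~\cite{adr} holds a uniform sample of the links seen so far. Take $N=\lceil1/\eta\rceil$ disjoint copies of $H$, and add isolated links up to a total of $m\ge N|E(H)|$. Present one link of each copy at the end. The estimate is zero unless, just before these last links, some copy has all its other links in the reservoir. This has probability at most $N(2M/m)^{|E(H)|-1}$. So Online-TNS needs $M=\Omega(m\,\eta^{1/(|E(H)|-1)})$. Table~\ref{tab} compares the rates.

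\begin{table}[h]
\centering\small
\caption{Worst-case sampling fractions on $\eta$-light networks at constant relative error, omitting polylogarithmic factors.}\label{tab}
\begin{tabular}{lcc}
\toprule
\textsc{Motif} & \textbf{Online-TNS needs at least} & \textbf{Algorithm~\ref{alg} (optimal)}\\
\midrule
triangle & $\eta^{1/2}$ & $\eta^{1/2}$\\
$4$-cycle & $\eta^{1/3}$ & $\eta^{1/2}$\\
$4$-clique & $\eta^{1/5}$ & $\eta^{1/3}$\\
star on $k$ nodes & $\eta^{1/(k-2)}$ & $\eta$\\
$k$-cycle & $\eta^{1/(k-1)}$ & $\eta^{1/\lceil k/2\rceil}$\\
$k$-clique & $\eta^{1/(\binom k2-1)}$ & $\eta^{1/(k-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

The model and the weighted count come from~\cite{adr}, whose reservoir builds on priority sampling~\cite{dlt}. Hashing was used to handle repeated links in~\cite{jps}, and to correlate samples across the relations of a join in~\cite{vmzc}.

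For unweighted triangles, Pagh and Tsourakakis~\cite{pt} gave the upper bound quoted in the introduction, and Kallaugher and Price~\cite{kp} matched it with a hub construction. Jayaram and Kallaugher~\cite{jk} obtained the optimal bound when the count and the largest loads on an edge and on a vertex are separate parameters. Our bounds are tight as functions of $m$ and $\eta$, and further parameters can improve them on particular networks.

The closest results for general motifs are~\cite{kp,kkp}. Sampling nodes according to a fractional vertex cover is the algorithm of~\cite{kkp}. Sampling at many scales, and estimating from the sample which scale suits a heavy vertex, is the approach of~\cite{kp}. Their bound already gives the upper bound $\eta^{1/(k-1)}$ for unweighted cliques. Algebraic sketches~\cite{kmss} are effective when the count is very large. Other recent work studies heavy-edge predictions~\cite{chen}, four-cycles in several passes~\cite{lnp}, and subgraph finding~\cite{sttw}. We are not aware of an earlier appearance of $\kappa(H)$, or of a tight one-pass bound for general motif shapes on light networks of unbounded degree.

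Our proofs borrow several tools. The vectors $g^\pi$ are pointwise versions of Edmonds' greedy vectors~\cite{edmonds}. Sharpness of linear programming minima is classical~\cite{mm}, and roles are separated by color coding~\cite{ayz95}. The parity test in the lower bound follows the hidden matching and hypermatching problems~\cite{gkkrw,vy}, and the reductions in~\cite{kp,kkp}. Lemma~\ref{lem:host} is a sparse counterpart, for odd cycles, of the weights lemma of~\cite{kkp}. Its proof splits nodes by degree as in~\cite{ayz}.

\section{Conclusion}

On $\eta$-light temporal networks, a sampling fraction of $\eta^{1/\kappa(H)}$ suffices for every fixed motif, up to polylogarithmic factors at constant accuracy. For cores, cycles, and trees, no one-pass algorithm improves this exponent in the range of Theorem~\ref{thm:lower}. These results concern the exponent: our constant $A_k$ is far too large for practice, the estimator is not exactly unbiased, and we have not optimized the dependence on $\varepsilon$. We also leave open the exponent for the remaining motifs that are not cores, and the range $m<\eta^{-A}$ when no optimal $z$ is integral.

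\appendix
\section{Proofs of Theorems}\label{app}

Write $\kappa=\kappa(H)$. Constants in $O(\cdot)$ depend only on $k$.

\subsection{Proof of Theorem~\ref{thm:cover}}

Drop $c$ from the notation. The vectors $g^\pi$ are nonnegative, so we may assume $L>0$. For $z\ge0$ on $E(H)$, let $z(v)=\sum_{e\ni v}z_e$. By the minimax theorem, it suffices to find for each $z$ an ordering $\pi$ with
\begin{equation}\label{eq:dual}
\kappa\sum_vz(v)\,g^\pi_v\ \ge\ L\sum_ez_e.
\end{equation}
Order the roles by nonincreasing $z(v)$, and write $g=g^\pi$.

Let $K_v$ be the component of $v$ in the subgraph induced by $v$ and all later roles. Let $\anc(u)=\{v\ne u:u\in K_v\}$; all its members precede $u$. If $v$ precedes $u$, then $K_u$ is either contained in $K_v$ or disjoint from it. Consequently, for $v\in\anc(u)$, the set $\anc(v)$ consists exactly of the members of $\anc(u)$ that precede $v$. Also $\partial K_u\subseteq\anc(u)$. Indeed, a role $v\in\partial K_u$ must precede $u$, and then $K_u\subseteq K_v$.

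The color classes are disjoint, so injectivity is automatic and $\mu$ is a product of edge factors on a product set. Given $c_{\partial K_u}$, the nodes $c_{K_u}$ are therefore independent of all other nodes of the occurrence. Both $\anc(u)$ and the set of all roles before $u$ contain $\partial K_u$ and avoid $K_u$. Conditioning on either gives the same law for $c_u$, so
\[
g_u=h(\anc(u)\cup\{u\})-h(\anc(u)).
\]
For $0<s\le L$, define
\[
\Gamma_s=\{v:\ h(\anc(v))<s\le h(\anc(v)\cup\{v\})\}.
\]
If $v\in\Gamma_s$, then $h(\anc(v))<L$. Since $h$ is monotone, $\anc(v)$ contains no edge of $H$. Hence $K_v$ is admissible. Every role $u\in K_v$ has $z(u)\le z(v)$, so the edges meeting $K_v$ have total $z$-weight at most $\kappa z(v)$.

Now take any edge, with later endpoint $u$. Its other endpoint lies in $\partial K_u\subseteq\anc(u)$, so $h(\anc(u)\cup\{u\})\ge L$. Along the initial segments of $\anc(u)\cup\{u\}$, the function $h$ rises from $0$ to at least $s$. Thus some $v\in\anc(u)\cup\{u\}$ belongs to $\Gamma_s$, and the edge meets $K_v$. It follows that
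\[
\sum_ez_e\le\kappa\sum_{v\in\Gamma_s}z(v).
\]
Each $v$ lies in $\Gamma_s$ for a set of $s$ of length at most $g_v$. Integrating over $s\in(0,L]$ gives \eqref{eq:dual}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We first analyze \eqref{eq:est} evaluated on the full network, and then show that the reservoir gives the same value. Note that $\ell\le\log(1/\eta)\le2\log n$ and $|X|\le(\ell+1)^k$. Fix a coloring $\chi$, and consider only compatible occurrences.

\begin{lemma}\label{lem:var}
Let $\omega\ge0$ be weights on occurrences, with total $|\omega|$ and marginals $\omega(c_S)$. Suppose that each $c$ in the support has a vector $x^c\in\{0,\dots,\ell\}^k$ with $2^{x^c(S)}\omega(c_S)\le B$ for all $S$. For an integer $a\ge0$, the sum $\sum_c\omega(c)\,\xi_\lambda(c,(x^c-a)_+)$ has mean $|\omega|$ and variance at most $2^{k-a}B|\omega|$. The same holds for $\lambda'$.
\end{lemma}

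\begin{proof}
Put $y^c=(x^c-a)_+$. Two compatible occurrences can share a node only in the same role. By $2k$-wise independence,
\[
\E\big[\xi_\lambda(c,y^c)\,\xi_\lambda(c',y^{c'})\big]=\prod_{v:\,c_v=c'_v}2^{\min\{y^c_v,\,y^{c'}_v\}}.
\]
Let $S=\{v:c_v=c'_v,\ y^c_v>0\}$. The covariance is zero if $S$ is empty, and is otherwise at most $2^{y^c(S)}\le2^{x^c(S)-a}$. For fixed $c$ and $S$, the relevant $c'$ have weight at most $\omega(c_S)$. Sum over $S$ and $c$.
\end{proof}

Assume for the next two lemmas that $T^\chi\ge2^{-b}T$. The function
\[
f_c(x)=\max_S\{x(S)-h_c(S)\}
\]
is convex and $k$-Lipschitz in $\|\cdot\|_\infty$. Call $c$ \emph{good} if
\begin{itemize}
\item[(i)] $\min_{x\in U}f_c(x)\le(k+1)b$, and
\item[(ii)] $|\hat f_c(x)-\log T^\chi-f_c(x)|\le b+1$ for all $x\in X$.
\end{itemize}
Goodness and selection depend on $\lambda'$ but not on $\lambda$.

\begin{lemma}\label{lem:good}
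If $c\sim\mu$ is independent of $\lambda'$, then $c$ is good except with probability $O(|X|2^{-b})$.
\end{lemma}

\begin{proof}
(i) For an ordering $\pi$ and a set $S$, the chain rule gives
\[
\mu(c)\,2^{g^\pi(S)-h_c(S)}=\mu(c_S)\prod_{v\notin S}\mu(c_v\mid c_u:\ u\text{ precedes }v).
\]
Sum over the coordinates outside $S$, from last to first, and then over $c_S$. The total is at most $1$. By Markov's inequality, except with probability $k!\,2^{k-b}$, we have $g^\pi(S)\le h_c(S)+b$ for all $\pi$ and $S$.

By lightness, Theorem~\ref{thm:cover} applies with $L=\log(1/\eta)-b$. The resulting vector $y\ge0$ also satisfies $y(S)\le h_c(S)+b$. The point $x_v=\min\{\ell,y_v+b\}$ lies in $U$ and has $f_c(x)\le(k+1)b$.

(ii) Fix $x\in X$. For each $c$ and $S$, the mean of $\hat w(c,x,S)$ is $T^\chi\mu(c_S)$. Markov's inequality gives $\hat f_c(x)\le\log T^\chi+f_c(x)+b$, except with probability $2^{k-b}$.

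For the other direction, let $\mathcal C_S$ be the set of occurrences $c$ for which $S$ attains the maximum in $f_c(x)$. The probability that $c\in\mathcal C_S$ and $\mu(\mathcal C_S\mid c_S)<2^{-b}$ is at most $2^{-b}$. Fix any other $c\in\mathcal C_S$. Let $\omega$ be the restriction of $\mu(\cdot\mid c_S)$ to $\mathcal C_S$, so that $|\omega|\ge2^{-b}$. For $c'$ in its support and $S'$ disjoint from $S$, the maximality of $S$ gives
\[
2^{x(S')}\omega(c'_{S'})\le2^{x(S')}\,\frac{\mu(c'_{S\cup S'})}{\mu(c'_S)}\le1.
\]
Apply Lemma~\ref{lem:var} to $\lambda'$, with $B=1$, $a=2b$, and the vector $x$ set to zero on $S$. By Chebyshev's inequality, the resulting sum is at least $|\omega|/2$, except with probability $2^{k+2-b}$. That sum is at most $\hat w(c,x,S)/(T^\chi\mu(c_S))$. Hence $\hat f_c(x)\ge\log T^\chi+f_c(x)-b-1$. A union bound over $S$ and $x$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:unique}
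For a good $c$, exactly one scheme $x$ is selected, and $f_c(x)\le(k+1)b+k\rho$.
\end{lemma}

\begin{proof}
Consider the pointed polyhedron
\[
P=\{(s,x):\ x\in U,\ \ s\ge x(S)-h_c(S)\text{ for all }S\}
\]
and the objective $\varphi(s,x)=\gamma^ks+\sum_v\gamma^{k-v}x_v$. Let $(s^*,x^*)$ be a minimizing vertex, so $s^*=f_c(x^*)$. All constraint coefficients lie in $\{0,\pm1\}$. By Cramer's rule, each extreme ray of the tangent cone at this vertex is spanned by an integer vector $d$ with $\|d\|_\infty\le k!=\gamma-1$. For such a vector, $\varphi(d)$ is a nonzero integer with the sign of the first nonzero entry of $d$. Optimality therefore gives $\varphi(d)\ge1$, and the $s$-entry of $d$ is nonnegative.

Every point of $P$ is $(s^*,x^*)$ plus a nonnegative combination of these rays. Thus $x^*$ minimizes $f_c$ on $U$, and the convex function $F(x)=\varphi(f_c(x),x)$ satisfies
\begin{equation}\label{eq:sharp}
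F(x)-F(x^*)\ge\|x-x^*\|_\infty/k!\qquad\text{for all }x\in U.
\end{equation}

Suppose that a scheme $x$ has $\|x-x^*\|_\infty>\rho$. Move a distance $\rho$ from $x$ toward $x^*$. By convexity and \eqref{eq:sharp}, $F$ falls by at least $\rho/k!=\gamma^k(2b+k+4)$. Round all coordinates up. This gives a scheme $x'$ within distance $\rho$ of $x$, and raises $F$ by at most $(k+1)\gamma^k$. By (ii),
\[
\hat F_c(x)-\hat F_c(x')\ge\gamma^k\big[(2b+k+4)-(k+1)-2(b+1)\big]>0,
\]
so $x$ is not selected. All selected schemes are therefore within $\rho$ of $x^*$, and within $2\rho$ of each other. Hence at most one is selected. The first scheme in the order on $X$ is always selected. The bound on $f_c$ follows from (i) and the Lipschitz property.
\end{proof}

\parab{Error of the estimator.}
Let $T^\chi\ge2^{-b}T$, and condition on $\lambda'$. Apply Lemma~\ref{lem:var} to $\mu$ restricted to the good occurrences, with their selected schemes, $B=2^{(k+1)b+k\rho}$, and $a=\sigma$. Their contribution to $\hat T^\chi/T^\chi$ has the correct mean, and variance at most $2^{k-2b}$. Any other occurrence contributes at most $|X|w(c)$ to $\hat T^\chi$ in expectation. By Lemma~\ref{lem:good},
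\[
\E|\hat T^\chi-T^\chi|=O(|X|^22^{-b})\,T.
\]
This also holds when $T^\chi<2^{-b}T$, because $\E\hat T^\chi\le|X|T^\chi$. Average over $\chi$. For large enough $a_k$ we get $\E|\hat T-T|\le\varepsilon^2T/2$, and so $\Pr(|\hat T-T|>\varepsilon T)\le\varepsilon/2$.

\parab{The reservoir suffices.}
Put $\ell_0=\ell-2(\sigma+2\rho)$. A pair $(c,x)$ can contribute to \eqref{eq:est} only if $\lambda(c_v)\ge x_v-\sigma$ for all $v$. In that case all links of $c$ have rank at least $\ell_0$.

Deciding whether this $x$ is selected requires $\hat w(c,x',S)$ for schemes with $\|x'-x\|_\infty\le2\rho$. Consider a nonzero term $c'$ of such a sum. For $v\in S$ we have $\lambda(c'_v)\ge x'_v-\sigma-2\rho$, and for $v\notin S$ we have $\lambda'(c'_v)\ge x'_v-2b$. Since $x'\in U$, all links of $c'$ have rank at least $\ell_0$. Deleting links of lower rank thus leaves $\hat T$ unchanged.

Summing over the level of one endpoint shows that a link has rank at least $\ell_0$ with probability at most $4(\ell+1)2^{-\ell_0}$. The expected number of such links is at most
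\[
8m(\ell+1)\,\eta^{1/\kappa}\,2^{2\sigma+4\rho}.
\]
Since $\sigma,\rho=O(b)$, this is at most $\varepsilon M/2$ for large enough $A_k$. By Markov's inequality, the reservoir contains all these links except with probability $\varepsilon/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with the graph that hides the odd cycles. Let $r\le k$ be odd with $r\ge3$, let $Q$ be a large power of two, and let $d=4r+8$. The \emph{cycle host} has $r$ parts, indexed cyclically. Each is a copy of $\mathbb F_Q^d\times\{1,\dots,n_1\}$, for some $n_1\ge1$. Two nodes in consecutive parts are linked when their vectors are orthogonal. Put $G(x,x')=Q$ for linked pairs, and $G(x,x')=0$ otherwise. A \emph{random cycle} is uniform among the $r$-cycles that have one node in each part.

\begin{lemma}\label{lem:host}
(a) Let $q_i$ be a $[0,1]$-valued function on the links between parts $i$ and $i+1$. Suppose that $Gq_i$ has mean at most $p>0$ over uniform pairs of nodes, for every $i$. Then, on a random cycle, $\E\prod_iq_i=O(p^{r/2}+1/Q)$.

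(b) Two independent random cycles share a node, or are joined by a link of the host, with probability $O(1/Q)$.
\end{lemma}

\begin{proof}
For a nontrivial additive character $\psi$, we have $G-1=\sum_{a\ne0}\psi(a\langle x,x'\rangle)$. On $\mathbb F_Q^d$, each summand is $Q^{d/2}$ times an orthogonal matrix. So for independent uniform nodes and any functions $\alpha,\beta$,
\begin{equation}\label{eq:mix}
\big|\E[(G-1)\,\alpha(x)\beta(x')]\big|\le Q^{-2r-3}\|\alpha\|_\infty\|\beta\|_\infty.
\end{equation}
Let $x_1,\dots,x_r$ be independent uniform nodes of the parts, and let $G_i=G(x_i,x_{i+1})$. Consider a product of some of the $G_i$, some of the $q_i$, and indicators of single nodes. If $q_i$ does not appear, then deleting $G_i$ changes the expectation by at most $Q^{-r-4}$. To see this, fix all nodes except $x_i$ and $x_{i+1}$, and use \eqref{eq:mix}. In particular $\E\prod_iG_i\ge1/2$, so a random cycle has density at most $2\prod_iG_i$.

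(a) Call $x_i$ \emph{heavy} if $\E[G_iq_i\mid x_i]>\sqrt p$. At most a fraction $\sqrt p$ of each part is heavy. On every cycle,
\[
\prod_iq_i\ \le\ \prod_i\one[x_i\text{ heavy}]\ +\ \sum_i\one[x_i\text{ not heavy}]\;q_{i-1}\,q_i\prod_{j=1}^{(r-3)/2}q_{i+2j}.
\]
Multiply by $\prod_iG_i$. In each term, delete the factors $G_j$ whose $q_j$ is absent. The first term then has expectation at most $p^{r/2}$. Each other term factors into a two-link path and $(r-3)/2$ disjoint links, and has expectation at most $p\cdot\sqrt p\cdot p^{(r-3)/2}=p^{r/2}$.

(b) Each node of a random cycle has density at most $2Q^r$ on its part. The two cycles therefore meet in a given part with probability at most $2Q^{r-d}$. Apply \eqref{eq:mix} to the node densities. It shows that a given node of one cycle is linked to a given node of the other with probability at most $(1+4Q^{-3})/Q$.
\end{proof}

\parab{Decomposing the motif.}
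If $\kappa$ equals the matching number, take $K$ to be all roles and $z$ to be a maximum matching. Otherwise, take a maximizing pair $(K,z)$ in which $z$ is a vertex of its polytope, and choose $z$ integral if possible.

Giving each edge between $K$ and $\partial K$ its own private outer endpoint turns the program into an ordinary fractional matching program. A vertex of that polytope has weight $1$ on some edges and weight $1/2$ on some odd cycles, all vertex-disjoint~\cite{bal}. So the support of $z$ splits into \emph{pieces} that are disjoint within $K$. A piece is either a single edge, of value $1$, or an odd $r$-cycle inside $K$, of value $r/2$. The values sum to $\kappa$. An edge that meets $K$ and belongs to no piece is called a \emph{closing edge}. We need two facts.
\begin{itemize}
\item \emph{Every single-edge piece has an endpoint in $K$ that lies on a closing edge.} If $K$ has a role outside the piece, this follows from connectivity. Otherwise $\kappa=1$, which is then the matching number. By our choice of $K$, the motif would be a single edge, and this is excluded.
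\item \emph{Every role on a cycle piece lies on a closing edge.} Otherwise some role $v$ of the cycle has degree two in $H$, and $K\setminus\{v\}$ is admissible. Replace the cycle by the two edges at $v$ and a perfect matching of its remaining $r-3$ roles. The value rises by $1/2$, contradicting maximality.
\end{itemize}

\parab{The hard input.}
Let $e_1,\dots,e_J$ be the edges in the pieces. Put $N=\lceil2^{J+2}/\eta\rceil$ and $m_0=\lfloor m/(2|E(H)|)\rfloor$. For $A$ large enough, $m\ge A/\eta$ gives $m_0\ge2N$. Every node created below has a role, and receives the type of that role.

Create one \emph{hub} for each role of $\partial K$. For each component of $H-K-\partial K$, create $N$ disjoint copies, joined to the hubs as in $H$. Call the links created so far \emph{fixed}. Next, give each piece a host of potential links:
\begin{itemize}
\item An edge inside $K$ receives $m_0$ disjoint links.
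\item An edge from $K$ to $\partial K$ receives a star of $m_0$ links at the hub.
\item An odd cycle receives a cycle host with $N^3\le Q<2N^3$. Its part size $n_0$ is the largest multiple of $Q^d$ with $2n_0^2/Q\le m_0$. The condition $m\ge\eta^{-A}$ ensures that $n_0>0$, and hence that $n_0^2/Q\ge m_0/8$.
\end{itemize}
Each $e_j$ now has a set $W_j$ of at most $m_0$ potential links. Draw independent uniform sign vectors $Y_j\in\{\pm1\}^{W_j}$. The stream begins with $J$ blocks, and block $j$ lists the links of $W_j$ whose sign is $+1$.

Independently of the signs, draw $N$ \emph{tuples}, each of which assigns a node to every role of $K$. In a single-edge host, the tuples take uniform links without replacement. In a cycle host, they take independent random cycles. Different hosts are sampled independently, and roles outside the pieces receive fresh nodes. Let $Z_i$ be the product of the signs of the $J$ host links of tuple $i$.

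Each tuple also has a label in $\{\pm1\}$. Under distribution $\mathcal D_1$, the label of tuple $i$ is $Z_i$. Under $\mathcal D_0$, the labels are uniform and independent of everything else. The last block of the stream contains the fixed links, together with the links for the closing edges of every tuple labeled $+1$. There are at most $m$ links and $O(m)$ nodes, and no link repeats. For now, let all strengths be $1$.

\parab{The two distributions have different counts.}
By Lemma~\ref{lem:host}(b), with probability $1-O(1/N)$ the tuples are disjoint and no link joins two of them. Assume this holds. Call a tuple \emph{complete} if its label and its $J$ signs are all $+1$, and let $R$ be the number of complete tuples.

Consider an occurrence that maps each role to a node of that role. By the two facts above, each role of $K$ lies on a closing edge, or shares a single-edge piece with a role of $K$ that does. It is therefore mapped into a tuple. Since $K$ is connected, all of $K$ is mapped into one tuple, and this tuple must be complete. So there are exactly $RN^q$ role-preserving occurrences, where $q$ is the number of components of $H-K-\partial K$. Since $R\le N$, each link lies in at most a $1/R$ fraction of them.

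Every other occurrence is one of these composed with a type-preserving automorphism. If $H$ is a core, this holds because composing an occurrence with the role map gives a homomorphism from $H$ to itself. If $\kappa$ is the matching number, it holds because every component of the network is a single link or a subgraph of one tuple's copy of $H$.

Given the tuples, $R$ is binomial. Its mean is $2^{-J}N$ under $\mathcal D_1$ and $2^{-J-1}N$ under $\mathcal D_0$. As $\eta\to0$, it is within $5\%$ of its mean with probability tending to one. In that event $R\ge1.9/\eta$, so the input is $\eta$-light. Also $\frac34\cdot0.95>\frac54\cdot\frac{1.05}2$, so an estimate with relative error $1/4$ identifies the distribution. These inequalities have slack. They remain valid under any decay if we assign timestamps in advance within a short enough interval before the query.

For small $\eta_0$, the algorithm thus distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage at least $1/4$. Fix its random bits so that this advantage is preserved.

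\parab{A small memory cannot distinguish them.}
Suppose that the algorithm uses $s$ bits, where $1\le s\le s_0:=\theta mN^{-1/\kappa}$ and $\theta<1$ is a small constant. Let $\Pi$ be the list of its memory states after the first $J$ blocks. Let $D$ be minus the logarithm of the probability of the observed value of $\Pi$. Since $\Pi$ has at most $2^{Js}$ values, $\Pr(D>Js+t)\le2^{-t}$ for $t\ge0$. Hence
\begin{equation}\label{eq:moment}
\E(D+s_0)^\kappa=O(s_0^\kappa).
\end{equation}
The value of $\Pi$ constrains each block separately. Given $\Pi$, the vectors $Y_j$ are therefore independent, and each is uniform on a set of density at least $2^{-D}$.

The output is a function of $\Pi$, the tuples, and the labels. The relative entropy of this triple under $\mathcal D_1$ with respect to $\mathcal D_0$ is
\[
\mathrm{KL}=\sum_{i=1}^N\Big(1-\mathsf H(Z_i\mid\Pi,\text{tuples},Z_1,\dots,Z_{i-1})\Big),
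\]
where $\mathsf H$ is entropy in bits. We use the standard bounds
\begin{equation}\label{eq:ent}
\beta^2/2\le1-\mathsf H(Z)\le\beta^2\qquad\text{for a sign $Z$ with mean $\beta$.}
\end{equation}

Fix $i$. Revealing all signs on the first $i-1$ tuples can only increase the $i$-th term, and it keeps the $Y_j$ conditionally independent. Let $\beta_j(e)$ be the conditional mean of $Y_j(e)$, given $\Pi$, the earlier tuples, and their signs. Let $e_{ij}$ be the link of tuple $i$ in $W_j$. By \eqref{eq:ent}, the $i$-th term is at most
\[
\E\prod_{j=1}^J\beta_j(e_{ij})^2.
\]
Given $\Pi$, the factors that belong to different pieces are independent. We bound their conditional expectations separately.

\emph{Single-edge piece.} Given the revealed signs, the remaining signs of $Y_j$ have conditional entropy within $D$ of its maximum. By subadditivity and \eqref{eq:ent}, the sum of $\beta_j(e)^2$ over the unused links has expectation at most $2D$. The link $e_{ij}$ is uniform among at least $m_0/2$ unused links. This factor therefore has expectation at most $4D/m_0$.

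\emph{Cycle piece of length $r$.} Given the earlier tuples, the revealed signs of this piece take at most $2^{rN}$ values. Except with probability $2^{-N}$, the observed value has conditional probability at least $2^{-(r+1)N}$. Each $Y_j$ of the piece is then uniform on a set of density at least $2^{-D-(r+1)N}$, and so $\sum_e\beta_j(e)^2=O(D+N)$. The cycle of tuple $i$ is independent of everything revealed. Apply Lemma~\ref{lem:host}(a) to the functions $\beta_j^2$, with $p=O((D+N)/m)$. This factor has expectation
\[
O\Big(\big((D+N)/m\big)^{r/2}+N^{-3}\Big).
\]
For fixed $\theta$ and small $\eta_0$, the assumption $m\ge\eta^{-A}$ gives $N\le s_0$. Since $r/2\le\kappa$, we also have $N^{-3}\le\theta^\kappa/N\le(s_0/m)^{r/2}$.

In both cases, a piece of value $v$ contributes $O(((D+s_0)/m)^v)$, with a constant independent of $\theta$. The values sum to $\kappa$, so \eqref{eq:moment} gives
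\[
\mathrm{KL}=O\big(N(s_0/m)^\kappa\big)=O(\theta^\kappa).
\]
For small $\theta$, Pinsker's inequality bounds the advantage by less than $1/4$, a contradiction. Hence $s>\theta mN^{-1/\kappa}=\Omega(m\,\eta^{1/\kappa})$. The condition $m\ge\eta^{-A}$ was used only for cycle pieces, and an integral $z$ has none. \qed

\end{document}
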